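\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\LLR}{\mathrm{LLR}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{A Short Proof of the Extended Poltyrev Bound for Finite-Output
Binary Memoryless Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Philosof, Doubchak, Berman and Erez extended Poltyrev's bound on the
maximum-likelihood decoding error probability of a binary linear code to
binary memoryless symmetric channels with a finite output alphabet. We give
a short proof of their theorem. When the transition probabilities are
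replaced by indeterminates, the union bound and the trivial bound
$P_e\le 1$ hold coefficient by coefficient, and the theorem follows by
keeping the smaller coefficient. No decoding region is chosen and no
probabilities of conditional types are computed. As a by-product, for a
fixed number $q$ of output symbols and a given weight distribution, the
bound at block length $n$ can be evaluated in $O(n^q)$ arithmetic operations
with no loss of tightness.
\end{abstract}

\section{Introduction}

The union bound estimates the decoding error probability of a linear code
from its weight distribution, but it becomes useless when the noise is
strong. The standard remedy, due to Gallager \cite{Gallager}, is to apply it
only inside a chosen region of the output space and to count every output
outside that region as an error. The resulting bounds are surveyed in
\cite{SasonShamai}.

Poltyrev \cite{Poltyrev} applied this method to the binary symmetric channel
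(BSC), with a Hamming ball as the region. Versions of his bound remain in
use; see \cite{KYH} for the $q$-ary symmetric channel. Philosof, Doubchak,
Berman and Erez \cite[Thm.~1]{PDBE} extended it to binary memoryless
symmetric (BMS) channels with a finite output alphabet. Their proof, the only
one we know for the general statement, takes a union of type classes as the
region. It splits each output type into a conditional type on the support of
a competing codeword and a residual type elsewhere, and computes the
probability of every such pair.

This note proves the same theorem in one paragraph. We attach a polynomial
to the set of outputs that can cause an error and compare its coefficients
with those of two explicit polynomials. The only counting tool is the
multinomial theorem. One of the two polynomials can be computed by Horner's
rule, which also gives a faster way to evaluate the bound.

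The theorem belongs to \cite{PDBE}, and the ingredients used here are
familiar. Capping a conditional union bound at one is the idea behind the
random-coding union bound \cite{PPV}. For the Gaussian channel, Ma, Liu and
Bai \cite[Thm.~2]{MLB} showed that optimizing Gallager's region over a
one-parameter family of surfaces amounts to such a cap. Encoding a set of
words by a polynomial and then substituting channel parameters is classical
in the theory of weight enumerators \cite{MacSloane}. Our contribution is the
coefficientwise derivation and the recursion that comes with it.

\subsection{Notation and Preliminaries}

The channel is memoryless, with inputs $\{0,1\}$, outputs
$\mathcal{Y}=\{-M,\dots,M\}$ and transition probabilities satisfying
\begin{equation}\label{eq:sym}
  \varepsilon_{j|1}=\varepsilon_{-j|0},\qquad j\in\mathcal{Y}.
\end{equation}
Nothing changes if $\mathcal{Y}$ is any finite set and $j\mapsto-j$ is any
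involution of it. Zero probabilities are allowed. Let
$\cJ=\{j:\varepsilon_{j|0}>0\}$, and for $j\in\cJ$ let
\[
  \LLR_j=\log(\varepsilon_{j|0}/\varepsilon_{j|1})\in(-\infty,+\infty].
\]
The vectors $\bl$ and $\bmu$ have non-negative integer entries indexed by
$\cJ$. We write $|\bmu|=\sum_j\mu_j$ and $\bmu\cdot\LLR=\sum_j\mu_j\LLR_j$,
with $0\cdot\infty=0$. The relation $\bmu\le\bl$ is entrywise, and
$\binom{w}{\bmu}=w!/\prod_j\mu_j!$ when $|\bmu|=w$.

Let $\mathcal{C}$ be a binary linear code of length $n$ and minimum distance
$\dmin$, with $S_w$ codewords of weight $w$. Let $P_e$ be the error
probability of maximum-likelihood (ML) decoding, for any fixed transmitted
codeword and any rule for breaking ties. Define
\[
  \cE_{\mathbf{c}}=\Big\{\mathbf{y}\in\cJ^n:
     \sum_{i:\,c_i=1}\LLR_{y_i}\le0\Big\},\qquad
  \cE=\bigcup_{\mathbf{c}\in\mathcal{C}\setminus\{\mathbf{0}\}}
      \cE_{\mathbf{c}} .
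\]
Thus $\cE_{\mathbf{c}}$ consists of the $\mathbf{y}\in\cJ^n$ with
$P(\mathbf{y}|\mathbf{c})\ge P(\mathbf{y}|\mathbf{0})$. The usual reduction
to the all-zero codeword gives
\begin{equation}\label{eq:zero}
  P_e\le P(\cE\mid\mathbf{0}).
\end{equation}
Indeed, suppose that $\mathbf{x}$ is sent, and form $\mathbf{y}'$ by negating
the output $\mathbf{y}$ on the support of $\mathbf{x}$. By \eqref{eq:sym},
$P(\mathbf{y}|\mathbf{x}\oplus\mathbf{c})=P(\mathbf{y}'|\mathbf{c})$ for all
$\mathbf{c}$. Hence $\mathbf{y}'$ has law $P(\cdot|\mathbf{0})$, and, since
$\mathcal{C}$ is linear, an error forces $\mathbf{y}'\in\cE$.

\section{Revisiting the Bound for the BSC}

This section is motivation only. For a BSC with crossover probability
$0<\varepsilon<1/2$, Poltyrev's bound, in the form given in \cite{PDBE}, is
\begin{multline}\label{eq:bsc}
  P_e\le\sum_{\ell=0}^n\varepsilon^\ell(1-\varepsilon)^{n-\ell}\\
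  \cdot\min\Bigg\{\sum_{w=\dmin}^nS_w\sum_{\mu\ge w/2}
     \binom{w}{\mu}\binom{n-w}{\ell-\mu},\ \binom{n}{\ell}\Bigg\},
\end{multline}
where binomial coefficients outside their range are zero. The two entries of
the minimum are the coefficients of $a^{n-\ell}b^\ell$ in
\[
  \sum_{w=\dmin}^nS_w(a+b)^{n-w}\sum_{\mu\ge w/2}\binom{w}{\mu}a^{w-\mu}b^\mu
\]
and in $(a+b)^n$. At $a=1-\varepsilon$ and $b=\varepsilon$, the first
polynomial equals the ordinary union bound and the second equals $1$. So
\eqref{eq:bsc} is obtained from these two elementary bounds by taking the
minimum \emph{before} substituting. This description does not mention balls
or radii, and it applies to any finite alphabet.

\section{The Bound for General Finite-Output BMS Channels}

\begin{thm}[{\cite[Thm.~1]{PDBE}}]\label{thm:main}
For every BMS channel \eqref{eq:sym} with a finite output alphabet and every
binary linear code, the ML error probability satisfies
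\begin{multline}\label{eq:main}
  P_e\le\sum_{|\bl|=n}\Bigg(\prod_j\varepsilon_{j|0}^{\ell_j}\Bigg)
  \min\Bigg\{\sum_{w=\dmin}^nS_w\\
  \cdot\sum_{\substack{\bmu\le\bl,\ |\bmu|=w\\ \bmu\cdot\LLR\le0}}
  \binom{w}{\bmu}\binom{n-w}{\bl-\bmu},\ \binom{n}{\bl}\Bigg\}.
\end{multline}
\end{thm}

In \cite{PDBE} the vector $\bl$ is indexed by all of $\mathcal{Y}$, with
$0^0=1$. The two sums are equal, because a term with $\ell_j>0$ for some
$j\notin\cJ$ is zero.

\begin{proof}
Take an indeterminate $z_j$ for each $j\in\cJ$, and put $\sigma=\sum_jz_j$
and $\mathbf{z}^{\bmu}=\prod_jz_j^{\mu_j}$. For $A\subseteq\cJ^n$ let
$\langle A\rangle=\sum_{\mathbf{y}\in A}z_{y_1}\cdots z_{y_n}$. By the
multinomial theorem, the sum of $z_{y_1}\cdots z_{y_w}$ over the words in
$\cJ^w$ with $\sum_i\LLR_{y_i}\le0$ is
\begin{equation}\label{eq:F}
  F_w=\sum_{|\bmu|=w,\ \bmu\cdot\LLR\le0}\binom{w}{\bmu}\mathbf{z}^{\bmu}.
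\end{equation}
If $\mathbf{c}$ has weight $w$, then $\cE_{\mathbf{c}}$ imposes this
condition on $w$ coordinates and leaves the others free, so
$\langle\cE_{\mathbf{c}}\rangle=F_w\sigma^{n-w}$. The set $\cE$ is the union
of the $\cE_{\mathbf{c}}$ and is contained in $\cJ^n$. Therefore
\begin{equation}\label{eq:two}
  \langle\cE\rangle\preceq U:=\sum_{w=\dmin}^nS_wF_w\sigma^{n-w},
  \qquad \langle\cE\rangle\preceq\sigma^n,
\end{equation}
where $\preceq$ means inequality in every coefficient. Expanding the powers
of $\sigma$ shows that the coefficients of $\mathbf{z}^{\bl}$ in $U$ and in
$\sigma^n$ are the two entries of the minimum in \eqref{eq:main}. So the
coefficient of $\mathbf{z}^{\bl}$ in $\langle\cE\rangle$ is at most that
minimum. Now set $z_j=\varepsilon_{j|0}$. This turns $\langle\cE\rangle$ into
$P(\cE\mid\mathbf{0})$, and \eqref{eq:zero} gives \eqref{eq:main}.
\end{proof}

\begin{remark}
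The proof in \cite{PDBE} occupies equations (18)--(34) there. It rests on the
same two inequalities and arrives at the same count, since the coefficient of
$\mathbf{z}^{\bl}$ in $\langle A\rangle$ is the number of words of type $\bl$
in $A$. The savings are as follows.
\begin{itemize}
\item The region, the probability of its complement and the choice of the
best region (equations (18)--(22), (31) and (32) there) are not needed. The
two comparisons in \eqref{eq:two} hold for all types at once.
\item The conditional and residual types, and the calculation that factors
and recombines their probabilities (equations (23)--(30) there), are replaced
by the product $F_w\sigma^{n-w}$.
\end{itemize}
\end{remark}

\section{Channel Classes with Explicit Polynomials}

To specialize Theorem~\ref{thm:main}, it suffices to write down $\sigma$ and
$F_w$. We use $a$, $b$ and $v$ as the indeterminates of a correct, a flipped
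and an erased symbol.

\subsection{The BSC and the BEC}

For the BSC with $0<\varepsilon<1/2$ we have $\sigma=a+b$ and
$F_w=\sum_{\mu\ge w/2}\binom{w}{\mu}a^{w-\mu}b^\mu$, which gives
\eqref{eq:bsc}. For the binary erasure channel (BEC) with erasure probability
$0<\delta<1$, a correct symbol has infinite LLR. Hence $\sigma=a+v$ and
$F_w=v^w$, and the coefficient of $a^{n-\ell}v^\ell$ in $U$ is
$\sum_{w\ge\dmin}S_w\binom{n-w}{\ell-w}$.

\subsection{Hybrid BSC-BEC and Quinary Channels}

Suppose that symbols are flipped with probability $\varepsilon$ and erased
with probability $\delta>0$, where $0<\varepsilon<1-\varepsilon-\delta$. The
correct, flipped and erased symbols have LLRs $L$, $-L$ and $0$ for some
$L>0$. Thus $\sigma=a+b+v$ and
\begin{equation}\label{eq:hybrid}
  F_w=\sum_{\substack{\kappa+\mu+\rho=w\\ \mu\ge\kappa}}
      \binom{w}{\kappa,\mu,\rho}a^\kappa b^\mu v^\rho .
\end{equation}
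Now add a pair of outputs that reveal the input with certainty, keeping the
other LLRs of the form $L,-L,0$. Only one new symbol joins $\cJ$, say with
indeterminate $s$, and its LLR is infinite. So \eqref{eq:hybrid} is unchanged
and $\sigma=a+b+v+s$.

\section{Computationally Simplified Evaluation}

Let $q=|\cJ|\le|\mathcal{Y}|$. The complexity stated for \eqref{eq:main} in
\cite[Remark~1]{PDBE} is $O(n^{2(|\mathcal{Y}|+1)})$. More precisely,
term-by-term summation ranges over at most $\binom{n+2q-1}{2q-1}$ pairs
$(\bl,\bmu)$. The polynomial $U$ lets us avoid these pairs.

Let $\mathbf{e}_j$ be the $j$th unit vector. Set $T(\mathbf{0})=1$ and
$u(\mathbf{0})=0$, and for $1\le|\bmu|\le n$ set
\begin{align}
  T(\bmu)&=\sum_{j:\,\mu_j>0}T(\bmu-\mathbf{e}_j),\label{eq:recT}\\
  u(\bmu)&=\sum_{j:\,\mu_j>0}u(\bmu-\mathbf{e}_j)\nonumber\\
  &\qquad+S_{|\bmu|}\,T(\bmu)\,\mathbf{1}\{\bmu\cdot\LLR\le0\}.
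  \label{eq:recu}
\end{align}

\begin{cor}\label{cor:rec}
In the setting of Theorem~\ref{thm:main}, the right-hand side of
\eqref{eq:main} equals
\[
  \sum_{|\bl|=n}\Bigg(\prod_j\varepsilon_{j|0}^{\ell_j}\Bigg)
  \min\{u(\bl),T(\bl)\}.
\]
Given the weight distribution, it can be evaluated with
$O\big(q\binom{n+q}{q}\big)$ arithmetic operations and comparisons, each
counted at unit cost. For fixed $q$ this is $O(n^q)$.
\end{cor}

\begin{proof}
Put $U_0=0$ and $U_w=\sigma U_{w-1}+S_wF_w$ for $1\le w\le n$. Then $U_n=U$,
by Horner's rule. Taking coefficients in $\sigma^w=\sigma\cdot\sigma^{w-1}$
and in this recursion gives \eqref{eq:recT} and \eqref{eq:recu}. Hence, for
$|\bmu|=w$, the numbers $T(\bmu)$ and $u(\bmu)$ are the coefficients of
$\mathbf{z}^{\bmu}$ in $\sigma^w$ and $U_w$. This proves the formula.

There are $\binom{n+q}{q}$ vectors with $|\bmu|\le n$. After the powers of
the transition probabilities have been tabulated, each vector costs $O(q)$
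operations. This includes the test $\bmu\cdot\LLR\le0$, which is the
comparison
$\prod_j\varepsilon_{j|0}^{\mu_j}\le\prod_j\varepsilon_{j|1}^{\mu_j}$.
\end{proof}

\section{Numerical Examples}

Consider the $[7,4,3]$ Hamming code on the BEC. Here $S_3=S_4=7$ and $S_7=1$,
so
\[
  U=7v^3(a+v)^4+7v^4(a+v)^3+v^7 .
\]
The coefficients of $a^{7-\ell}v^\ell$ are as follows.
\begin{center}
\begin{tabular}{c|cccccccc}
$\ell$     & 0 & 1 & 2  & 3  & 4  & 5  & 6  & 7\\ \hline
$U$        & 0 & 0 & 0  & 7  & 35 & 63 & 49 & 15\\
$\sigma^7$ & 1 & 7 & 21 & 35 & 35 & 21 & 7  & 1\\ \hline
minimum    & 0 & 0 & 0  & 7  & 35 & 21 & 7  & 1
\end{tabular}
\end{center}
The last row gives exactly the coefficients of $\langle\cE\rangle$. Indeed,
an erasure pattern lies in $\cE$ when it covers the support of a nonzero
codeword. No pattern of size less than three does so, and seven of size three
do. Every larger pattern does, because any four columns of the parity-check
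matrix are dependent.

For the hybrid channel at $n=127$, the length used in \cite{PDBE}, the
recursion visits $\binom{130}{3}=357{,}760$ vectors. By comparison, there are
$\binom{132}{5}=309{,}319{,}296$ pairs $(\bl,\bmu)$, before discarding those
that have $S_w=0$ or fail the LLR test.

\section{Discussion}

For a binary linear code on a finite-output BMS channel, the extended
Poltyrev bound is the coefficientwise minimum of the union bound and the
trivial bound, evaluated at the transition probabilities. This observation
proves the theorem of \cite{PDBE} in its full generality and, for a fixed
alphabet, gives an $O(n^q)$ evaluation. The value of the bound is unchanged,
and we make no claim about continuous output alphabets.

\begin{thebibliography}{9}

\bibitem{Gallager}
R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. Cambridge, MA: MIT
Press, 1963.

\bibitem{SasonShamai}
I.~Sason and S.~Shamai, ``Performance analysis of linear codes under
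maximum-likelihood decoding: A tutorial,'' \emph{Found. Trends Commun. Inf.
Theory}, vol.~3, no.~1--2, 2006.

\bibitem{Poltyrev}
G.~Poltyrev, ``Bounds on the decoding error probability of binary linear
codes via their spectra,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~4,
pp.~1284--1292, 1994.

\bibitem{KYH}
D.~Kougang-Yombi and J.~H\k{a}z{\l}a, ``Weight distribution bounds to relate
minimum distance, list decoding, and symmetric channel performance,''
arXiv:2604.02994, 2026.

\bibitem{PDBE}
T.~Philosof, A.~Doubchak, A.~Berman, and U.~Erez, ``Extension of the Poltyrev
bound to binary memoryless symmetric channels,'' arXiv:2501.13021, 2025.

\bibitem{PPV}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the
finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5,
pp.~2307--2359, 2010.

\bibitem{MLB}
X.~Ma, J.~Liu, and B.~Bai, ``On parameterized Gallager's first bounds for
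binary linear codes over AWGN channels,'' arXiv:1202.0592, 2012.

\bibitem{MacSloane}
F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting
Codes}. Amsterdam: North-Holland, 1977.

\end{thebibliography}

\end{document}
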